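# Saturation Without Relaxation: Exact Guarantees for Robust Weak Submodular Sensor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of sensors under a budget so as to maximize the worst of $n$ weak submodular objectives. The saturation algorithm and its sampled variant, Random-WSSA, are analyzed with the budget enlarged by a logarithmic factor $\alpha$, but are commonly run with $\alpha=1$. We determine what they guarantee for every $\alpha$. If exact saturation is required, they have no constant ratio, even for two modular objectives. With a small stopping tolerance and a large budget, the worst-case ratio is exactly the root $\kappa$ of $\prod_{i=1}^n(1-\kappa/i)=e^{-\alpha/w}$, where $w$ is the weak-submodularity constant. We also obtain the exact ratio when the objectives have different constants. We then show that raising the shortfalls of the objectives to a power improves the ratio to $1-e^{-\alpha/w}-\varepsilon$, which is optimal for $\alpha=1$. For unit costs, this method is deterministic or, with sampling, uses nearly linearly many evaluations. The guarantees with sampling hold with high probability and need no martingale assumption.

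## 1 Introduction

A sensor network often serves several tasks at once, and a selection of sensors is then judged by the task it serves worst. When the number $n$ of tasks is unrestricted, this problem admits no approximation ratio unless P = NP, even for submodular objectives [2].

Krause et al. [2] therefore relax the budget by a factor $\alpha$. Their Submodular Saturation Algorithm (SSA) truncates all objectives at a common level, covers the sum of the truncated objectives greedily, and searches for the highest affordable level. For integer-valued objectives and a logarithmic $\alpha$, it matches the optimal value. Kaya et al. [1] extend SSA to weak submodular objectives and nonuniform costs. Their algorithm, Random-WSSA, inspects only a random sample of the sensors in each iteration, as in [3], and its analysis assumes that the quality of the successive selections is a martingale.

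The experiments in both papers use $\alpha=1$, where these guarantees do not apply. Other analyses of truncation either keep a logarithmic relaxation [4] or protect only a fraction of the objectives [5]. This leaves a basic question: *what does saturation guarantee when the budget is not relaxed?*

The known guarantees within the budget come from other algorithms. For submodular objectives and a cardinality bound $K$, rounding the multilinear extension gives a ratio approaching $1-1/e$ for constant $n$ [6] and for $n=o(K/\log^3K)$ [7]. The nearly linear-time method of [7] approaches $(1-1/e)^2$. Spaeh and Miyauchi [8] give a randomized greedy method that solves a linear program in each iteration. On $N$ sensors, it attains $1-1/e-\varepsilon$ once $K$ is of order $n\ln n/\varepsilon^3$, using on the order of $NK$ evaluations of each objective.

In this work, we answer the question above and improve on these algorithms.

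- **The exact ratio.** With a stopping tolerance, the worst-case ratio of SSA and Random-WSSA for large budgets is the root of an explicit equation (Theorems 2 and 3). For submodular objectives and $\alpha=1$, it is $0.507$ for two objectives, $0.359$ for six, and asymptotically $1/\ln n$. Without a tolerance it is zero (Proposition 1).
- **An optimal modification.** Replacing the shortfalls by their $p$th powers gives the ratio $1-e^{-1/w}-\varepsilon$ within the budget, for weak submodular objectives and nonuniform costs (Theorem 4). For unit costs, it suffices that $K$ be of order $n\ln n/\varepsilon^2$. The method is deterministic, and its sampled version uses $\tilde O(N/\varepsilon^2)$ evaluations of each objective.

To our knowledge, these are the first within-budget guarantees for the worst of several weak submodular objectives.

Our analysis integrates over prices, as in Wolsey's analysis of greedy covering [9], and its treatment of sampling resembles the threshold argument for prophet inequalities [10]. Power and exponential potentials are classical in load balancing and covering [11, 12], and smooth surrogates for several submodular objectives appear in [13, 14].

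Section 2 motivates the problem, and Section 3 gives the background. Section 4 bounds the cost of reaching a given level. Section 5 determines the ratio of saturation, and Section 6 analyzes the modification. Section 7 gives numerical values.

## 2 Motivation: Multi-Task Constellations with a Hard Budget

In the robust experiment of [1], a constellation of 240 satellites serves five atmospheric sensing tasks and one coverage task. If the budget represents downlink capacity, it cannot be enlarged. The operator needs to know what fraction of the optimal value the worst task will receive.

The following informal picture explains the answer. Suppose that the objectives are submodular, and normalize the budget and the optimal value to $1$. If $i$ tasks are unsaturated, with one at value $x$ and the others at zero, an optimal selection offers a total gain of $i-x$ per unit of cost. A specialized satellite can match this rate while serving only one task. The greedy rule may therefore finish the tasks one at a time, and it then spends $\int_0^\kappa dx/(i-x)$ to bring the current task to level $\kappa$. We will prove that this is the worst case.

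## 3 Preliminaries and Background

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The ground set $\mathcal N$ has $N$ sensors. Sensor $j$ has cost $c_j\in(0,c_{\max}]$, and $c(\mathcal S)=\sum_{j\in\mathcal S}c_j$. We abbreviate $\mathcal S\cup\{j\}$ to $\mathcal S+j$, and write $f_j(\mathcal S)=f(\mathcal S+j)-f(\mathcal S)$. All objectives are normalized and monotone nondecreasing.

### 3.2 Weak Submodularity

**Definition 1 (Weak-submodularity constant).** The weak-submodularity constant (WSC) of $f$ is at most $w$ if $f_j(\mathcal T)\le wf_j(\mathcal S)$ for all $\mathcal S\subseteq\mathcal T$ and $j\notin\mathcal T$.

Submodularity is the case $w=1$. Adding the elements of a set $\mathcal A$ one at a time gives

$$f(\mathcal S\cup\mathcal A)-f(\mathcal S)\le w\sum_{j\in\mathcal A}f_j(\mathcal S).\tag{1}$$

Our guarantees use only (1), whereas our hard instances satisfy Definition 1.

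### 3.3 Robust Selection and Saturation

Let $f^i$ have WSC at most $w_i$, where $w:=w_1\ge\dots\ge w_n\ge1$. We consider

$$\mathrm{OPT}=\max_{c(\mathcal S)\le B}\ \min_{i\in[n]}f^i(\mathcal S).$$

We fix an optimal set $\mathcal S^*$ and assume $\mathrm{OPT}>0$. For a level $k>0$ and an exponent $p\ge1$, define the shortfalls, their total, and the gain of a sensor by

$$d_i(\mathcal S)=\Big(1-\frac{f^i(\mathcal S)}k\Big)^+,\qquad D(\mathcal S)=\sum_{i=1}^nd_i(\mathcal S)^p,\qquad G_j(\mathcal S)=D(\mathcal S)-D(\mathcal S+j).$$

The algorithms below also take a tolerance $\tau\in[0,1)$ and a sample size $r\le N$.

> **Algorithm 1: Dual Randomized Greedy (DRG) at level $k$**
>
> 1. Set $\mathcal S\gets\emptyset$.
> 2. While $D(\mathcal S)>\tau^p$, sample $\min\{r,|\mathcal N\setminus\mathcal S|\}$ sensors of $\mathcal N\setminus\mathcal S$ uniformly without replacement, and add one that maximizes $G_j(\mathcal S)/c_j$.
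> 3. Return $\mathcal S$.

> **Algorithm 2: Saturate$(p,\tau)$ with relaxation $\alpha$ and $P$ rounds**
>
> 1. Set $k_m\gets0$, $k_M\gets\min_if^i(\mathcal N)$, and $\mathcal S\gets\emptyset$.
> 2. Repeat $P$ times:
>    - Run DRG at level $k=(k_m+k_M)/2$, obtaining $\hat{\mathcal S}$.
>    - If $c(\hat{\mathcal S})\le\alpha B$, *accept* the level by setting $k_m\gets k$ and $\mathcal S\gets\hat{\mathcal S}$. Otherwise set $k_M\gets k$.
> 3. Return $\mathcal S$.

A run of DRG may be aborted once its cost exceeds $\alpha B$. For $p=1$, reducing $D$ is the same as increasing $\sum_i\min\{f^i,k\}$. Thus, apart from fixing the number of rounds, Saturate$(1,0)$ is Random-WSSA, and it is SSA when $r=N$.

Our error terms are controlled by the *sampling overhead* $\rho$ and the *granularity* $\beta$:

$$\rho=\begin{cases}c_{\max}N/r,&r<N,\\0,&r=N,\end{cases}\qquad\qquad\beta=\frac{nc_{\max}+3\rho}{B}.$$

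We are interested in small $\beta$, and both of its terms reflect real obstacles. The first excludes the hard instances of [2]. For the second, suppose that costs are unit and one objective depends on a single sensor. A run of $K$ iterations sees that sensor with probability at most $Kr/(N-K)$.

Throughout, $\delta\in(0,1)$ is a confidence parameter. When $r=N$, every guarantee below holds with certainty, with $\delta$ replaced by $1$ in its formula.

## 4 High-Probability Cost Bounds for Greedy Covering with Random Sampling

We first isolate the effect of sampling, and then use weak submodularity.

### 4.1 The Cost of Sampling

Suppose that each unit of gain is paid a price $t$. The total *surplus* of the remaining sensors is

$$X(\mathcal S,t)=\sum_{j\notin\mathcal S}\big(tG_j(\mathcal S)-c_j\big)^+.$$

It is continuous and nondecreasing in $t$. The next lemma shows that a surplus of $3\rho$ pays for the iterations in which the sample is poor. It takes the place of the martingale assumption in [1].

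**Lemma 1 (Sampling).** *Let $\Lambda:(0,t_0]\to\mathbb R_{\ge0}$ be nonincreasing, with $\Lambda(t_0)\le\tau^p$. Suppose that, for all $\mathcal S$ and $t\in(0,t_0]$,*

$$X(\mathcal S,t)\le3\rho\quad\Longrightarrow\quad D(\mathcal S)\le\Lambda(t).\tag{2}$$

*Then, with probability at least $1-\delta$, the output of DRG costs at most*

$$\int_0^{t_0}\min\{n,\Lambda(t)\}\,dt+2\rho\ln\frac1\delta.$$

*Proof.* Define

$$Z(\mathcal S)=c(\mathcal S)+\int_0^{t_0}\min\{D(\mathcal S),\Lambda(t)\}\,dt.$$

Consider an iteration starting at $\mathcal S$. Since $D(\mathcal S)>\tau^p$, (2) gives $X(\mathcal S,t_0)>3\rho$. Let $t$ be the largest price with $X(\mathcal S,t)\le3\rho$. Then $X(\mathcal S,t)=3\rho$, and $\Lambda\ge D(\mathcal S)$ on $(0,t]$. Writing $s_j=tG_j(\mathcal S)-c_j$, we obtain

$$Z(\mathcal S+j)-Z(\mathcal S)\le-s_j\le c_{\max}.$$

Call a remaining sensor *good* if $s_j\ge0$. By the maximality of $t$, a good sensor exists. If the sample contains a good sensor, DRG selects a good sensor. For $r=N$, therefore, $Z$ never increases, and the lemma follows.

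Now let $r<N$, put $u=r/N$, and let $q$ be the probability that the sample contains no good sensor. If $q=0$, then $Z$ does not increase. Otherwise there are $b\ge r$ remaining sensors that are not good. A given good sensor is the only good one in the sample, and is hence selected, with probability

$$q\binom b{r-1}\Big/\binom br=\frac{qr}{b-r+1}\ge qu.$$

Let $\Delta Z$ be the change in $Z$. Since $c_{\max}/(2\rho)=u/2$,

$$\begin{aligned}\mathbb E\big[e^{\Delta Z/(2\rho)}\mid\mathcal S\big]-1&\le q\,(e^{u/2}-1)-qu\sum_{j\text{ good}}\big(1-e^{-s_j/(2\rho)}\big)\\&\le qu\big[(e^{1/2}-1)-(1-e^{-3/2})\big]\le0.\end{aligned}$$

The second inequality uses the convexity of the exponential, the subadditivity of $1-e^{-x}$, and $\sum_{j\text{ good}}s_j=3\rho$.

Thus $e^{Z/(2\rho)}$ is a supermartingale during the at most $N$ iterations. By Markov's inequality, the final value of $Z$ is at most $Z(\emptyset)+2\rho\ln(1/\delta)$ with probability at least $1-\delta$. Since $c\le Z$ and $D(\emptyset)=n$, the lemma follows. ∎

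### 4.2 The Cost of Reaching a Level

Applying (1) to the truncated objectives would discard the fact that $\mathcal S^*$ goes beyond the level $k$. We instead apply it to the original objectives, after setting aside the progress that one sensor per objective can make.

**Lemma 2.** *Let $0<k\le\mathrm{OPT}$ and $a=\mathrm{OPT}/k-1$. If $t>0$ and $X(\mathcal S,t)\le3\rho$, there are $y_1,\dots,y_n\in[0,1]$ such that*

$$D(\mathcal S)\le\frac{\beta B}t+\sum_iy_i,\tag{3}$$

$$\sum_{i:\,y_i>0}\frac p{w_i}\Big(y_i+a\,y_i^{1-1/p}\Big)\le\frac{(1+\beta)B}t.\tag{4}$$

*Proof.* The bound on the surplus implies, for every $\mathcal A\subseteq\mathcal N$,

$$\sum_{j\in\mathcal A}G_j(\mathcal S)\le\frac{c(\mathcal A)+3\rho}t.\tag{5}$$

Let $y_i=\min_{j\in\mathcal N}d_i(\mathcal S+j)^p$, attained at $j_i$, and let $\mathcal A=\{j_1,\dots,j_n\}$. Then $D(\mathcal S)-\sum_iy_i\le\sum_{j\in\mathcal A}G_j(\mathcal S)$, so (5) gives (3).

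Suppose that $y_i>0$. No single sensor saturates objective $i$, so for every $j$,

$$d_i(\mathcal S+j)=d_i(\mathcal S)-f^i_j(\mathcal S)/k\ge y_i^{1/p}.$$

By the convexity of $x^p$,

$$d_i(\mathcal S)^p-d_i(\mathcal S+j)^p\ge p\,y_i^{1-1/p}f^i_j(\mathcal S)/k.$$

On the other hand, (1) gives

$$w_i\sum_{j\in\mathcal S^*}f^i_j(\mathcal S)\ge\mathrm{OPT}-f^i(\mathcal S)=k\big(a+d_i(\mathcal S)\big)\ge k\big(a+y_i^{1/p}\big).$$

Hence the left side of (4) is at most $\sum_{j\in\mathcal S^*}G_j(\mathcal S)$. Applying (5) to $\mathcal S^*$ completes the proof. ∎

The following function will be the exact worst-case cost, in units of $B$, of reaching the level $\kappa\,\mathrm{OPT}$ for large budgets. For $0\le\kappa<1$, let

$$T(\kappa)=\sum_{i=1}^nw_i\ln\frac{m_i}{m_i-\kappa},\qquad\text{where}\quad m_i=\sum_{l\le i}\frac{w_i}{w_l}.\tag{6}$$

We have $m_1=1$ and $1\le m_i\le i$. Thus $T$ is an increasing bijection from $[0,1)$ to $[0,\infty)$, and $T'\ge1$.

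**Theorem 1 (Performance of DRG).** *Let $\beta\le1$, $0<\tau<1$, and $k=\kappa\,\mathrm{OPT}$ with $0<\kappa\le1$. Each of the following bounds on the output $\hat{\mathcal S}$ holds with probability at least $1-\delta$.*

*(a) If $p=1$ and $\kappa<1$, then*
$$\frac{c(\hat{\mathcal S})}B\le(1+\beta)\,T(\kappa)+\beta\ln\frac{9nw}{\beta\tau\delta}.$$

*(b) If $p>1$ and $\kappa<1$, then*
$$\frac{c(\hat{\mathcal S})}B\le(1+\beta)\,w\Big(\ln\frac1{1-\kappa}+\frac{\ln n}p\Big)+\beta\ln\frac{9nw}{\beta\tau^p\delta}.$$

*(c) For every $p\ge1$,*
$$\frac{c(\hat{\mathcal S})}B\le w(1+2p\beta)\Big(\ln\frac1\tau+\frac1p\ln\frac{en}\delta\Big).$$

*Proof.* Put $y=\sum_iy_i$ in Lemma 2. Suppose that, for $y>0$, the left side of (4) is at least $R(y)$, where $R$ is increasing on $(0,n]$ and $R(y)\ge y/w$. Then (2) holds with

$$\Lambda(t)=\frac{\beta B}t+\operatorname{length}\Big\{z\in(0,n]:R(z)\le\frac{(1+\beta)B}t\Big\}\le\frac{3wB}t.$$

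Take $t_0=3wB/\tau^p$. We integrate the two terms separately, exchanging the order of integration in the second, and obtain

$$\int_0^{t_0}\min\{n,\Lambda(t)\}\,dt\le\beta B\ln\frac{3enw}{\beta\tau^p}+(1+\beta)B\int_0^n\frac{dy}{R(y)}.$$

Since $2\rho\le\beta B$ and $3e<9$, parts (a) and (b) follow from Lemma 1 once we choose $R$ and evaluate the last integral.

For (a), let $i-1<y\le i$. At least $i$ of the numbers $y_l$ are positive, and the weights $1/w_l$ are nondecreasing. The left side of (4) is therefore at least

$$R(y)=a\sum_{l\le i}\frac1{w_l}+\sum_{l<i}\frac1{w_l}+\frac{y-i+1}{w_i}=\frac{m_i/\kappa-i+y}{w_i}.$$

The first expression shows that $R$ is increasing and at least $y/w$. By the second, the integral of $1/R$ over $(i-1,i]$ is the $i$th term of (6).

For (b), the subadditivity of $x^{1-1/p}$ allows $R(y)=p(y+ay^{1-1/p})/w$. Substituting $y=x^p$ and using $1+1/a=1/(1-\kappa)$ gives

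$$\int_0^n\frac{dy}{R(y)}=w\ln\Big(1+\frac{n^{1/p}}a\Big)\le w\Big(\ln\frac1{1-\kappa}+\frac{\ln n}p\Big).$$

For (c), drop the terms containing $a$ from (4). Then (2) holds with $\Lambda(t)=C/t$, where $C=\beta B+w(1+\beta)B/p$. Take $t_0=C/\tau^p$. Since $2\rho\le C$, Lemma 1 bounds the cost by $C\ln\big(en/(\tau^p\delta)\big)$. Finally, $pC\le w(1+2p\beta)B$. ∎

Unlike the bound for DRG in [1], these bounds involve no quantity that depends on the course of the algorithm.

## 5 The Exact Ratio of Saturation

In this section $p=1$. Let $\kappa^*=T^{-1}(\alpha)$. Equivalently, $\kappa^*$ is the root in $(0,1)$ of

$$\boxed{\ \prod_{i=1}^n\Big(1-\frac{\kappa^*}{m_i}\Big)^{w_i}=e^{-\alpha}.\ }\tag{7}$$

When all the constants equal $w$, we have $m_i=i$, and (7) is the equation in the abstract.

### 5.1 The Guarantee

Acceptance of a level need not be monotone in the level. The line search nevertheless has the following property.

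**Lemma 3.** *Let $\beta\le1$ and $\kappa\le1$. If every tested level $k\le\kappa\,\mathrm{OPT}$ is accepted, then the output of Algorithm 2, for any $p$, satisfies*

$$\min_if^i(\mathcal S)\ge(1-\tau)\big(\kappa-2^{-P}wN\big)\mathrm{OPT}.$$

*Proof.* A set consisting of a best singleton for each objective costs at most $nc_{\max}\le B$. By (1), it has value at least $f^i(\mathcal N)/(wN)$ for every $i$. Thus the initial value of $k_M$ lies between $\mathrm{OPT}$ and $wN\,\mathrm{OPT}$.

By hypothesis, $k_M$ never falls below $\kappa\,\mathrm{OPT}$. At the end, $k_M-k_m\le2^{-P}wN\,\mathrm{OPT}$. A set accepted at level $k_m$ has every shortfall at most $\tau$, and hence has value at least $(1-\tau)k_m$. ∎

**Theorem 2 (Performance of saturation).** *Let $\beta\le1$, $0<\tau<1$, and $P\ge\log_2(wN/\tau)$. Saturate$(1,\tau)$ returns a set of cost at most $\alpha B$ that, with probability at least $1-P\delta$, satisfies*

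$$\frac{\min_if^i(\mathcal S)}{\mathrm{OPT}}\ge\kappa^*-2\tau-\beta\Big(\alpha+\ln\frac{9nw}{\beta\tau\delta}\Big).$$

*Proof.* Let $E=\beta\big(\alpha+\ln\frac{9nw}{\beta\tau\delta}\big)$. If $0<\kappa\le\kappa^*-E$, then $T(\kappa)\le\alpha-E$, because $T'\ge1$. The bound in Theorem 1(a) is then at most $\alpha$.

Each run uses fresh samples. Hence, with probability at least $1-P\delta$, all tested levels up to $(\kappa^*-E)\mathrm{OPT}$ are accepted. Lemma 3 completes the proof. ∎

### 5.2 A Matching Instance

An instance that defeats one level would not suffice, since the search might succeed at another. The following instance defeats all levels at once. It combines the harmonic pattern of the classical bad examples for greedy set cover with optimal sensors that initially look weak, as in [15].

**Theorem 3 (Tightness).** *Fix $w_1\ge\dots\ge w_n\ge1$ and $\alpha>0$. For every integer $K\ge n+2$, there is an instance with these WSC bounds, costs in $[1-1/K,1]$, $B=K$, and $\mathrm{OPT}=1$ that has the following property. For $r=N$, every level $k\in(0,1]$, and every tolerance, each set $\mathcal S$ of cost at most $\alpha B$ formed by DRG satisfies*

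$$\min_if^i(\mathcal S)\le\kappa^*+O\Big(\frac{n+\alpha}K\Big).$$

*For $r<N$, the same holds in a given run with probability at least $1-2\alpha Kn\,e^{-r/(2n)}$.*

*Proof.* **The instance.** Let $\theta=1/(K-1)$ and $\theta_i=\theta/w_i$, so that

$$m_i\theta_i=\theta_1+\dots+\theta_i\le n\theta.$$

The ground set consists of a class $\mathcal O$ of $K$ sensors of cost $1$, and classes $\mathcal Y_1,\dots,\mathcal Y_n$ of $\lceil(8\alpha+2)K\rceil$ sensors each. A sensor of $\mathcal Y_i$ costs $1-i/K^2$, so higher classes are cheaper. Define $h_i(0)=0$ and

$$h_i(x)=\min\{1,\ \theta_i+(x-1)\theta\}\quad(x\ge1),\qquad\phi_i(z)=\min\big\{1,\ m_i\big(1-(1-\theta_i)^z\big)\big\}.$$

With $x=|\mathcal S\cap\mathcal O|$ and $z_i=|\mathcal S\cap\mathcal Y_i|$, let

$$f^i(\mathcal S)=1-\big(1-h_i(x)\big)\,(1-\theta_i)^{z_1+\dots+z_{i-1}}\,\big(1-\phi_i(z_i)\big).$$

The three factors are nonnegative and nonincreasing, and each sensor affects at most one of them. The decrements of the last two factors are nonincreasing. A decrement of the first is at most $w_i$ times any earlier one. Hence $f^i$ has WSC at most $w_i$.

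Every marginal gain is at most $n\theta$. Since $f^i(\mathcal O)=1$ and $f^i\le1$ for all $i$, we have $\mathrm{OPT}=1$.

**The greedy selections.** Let $v=\min_if^i(\mathcal S)$. Some objective was below $k$ before the last selection, so $v\le k+n\theta$. We may assume $v>2n\theta$, and hence $k>n\theta$.

Consider an iteration with $x=0$. A sensor of $\mathcal O$ raises each $f^l$ by $\theta_l(1-f^l)$, and its gain $G_j$ is positive. Call class $i$ *ready* if $i=1$, or if no lower class has been used and $f^i\le k-n\theta$.

A sensor of a ready class $i$ has the same effect as a sensor of $\mathcal O$ on the objectives $l>i$. It leaves the objectives $l<i$ at zero, and it raises $f^i$ by

$$\theta_i(m_i-f^i)=\theta_1+\dots+\theta_{i-1}+\theta_i(1-f^i).$$

For $i>1$, neither sensor takes an objective $l\le i$ beyond $k$. For $i=1$, the two sensors have identical effects. In both cases they have the same gain $G_j$.

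Class $1$ is always ready and is cheaper than $\mathcal O$, so no sensor of $\mathcal O$ is ever selected. In particular, $\phi_1(z_1)=f^1(\mathcal S)\ge v>0$, so class $1$ has been used.

Fix $i\ge2$, and consider the first selection from a class below $i$. The selected class is ready at that moment. Class $i$ is cheaper, so it cannot be ready. Thus $f^i=\phi_i(z_i)>k-n\theta$ at that moment. Consequently the final counts satisfy

$$\phi_i(z_i)\ge v':=v-2n\theta\qquad\text{for all }i\in[n].$$

**The cost.** The last inequality gives

$$w_i\ln\frac{m_i}{m_i-v'}\le z_iw_i\ln\frac1{1-\theta_i}\le\frac{z_i\theta}{1-\theta}=\frac{z_i}{K-2}.$$

Summing over $i$, we obtain

$$T(v')\le\frac{|\mathcal S|}{K-2}\le\frac{\alpha K^2}{(K-1)(K-2)}=\alpha+O(\alpha/K).$$

Since $T'\ge1$, the bound on $v$ follows.

**Sampling.** The argument applies whenever each of the first $\lfloor2\alpha K\rfloor$ samples meets every class $\mathcal Y_i$. During these iterations, each such class contains at least a $1/(2n)$ fraction of the remaining sensors. A sample misses it with probability at most $e^{-r/(2n)}$, and a union bound completes the proof. ∎

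Letting $\beta\to0$ and then $\tau\to0$, Theorems 2 and 3 identify $\kappa^*$ as the exact worst-case ratio. No other rule for searching over levels can improve it.

To see its order, put $H=\sum_iw_i/m_i$. Since $\kappa H\le T(\kappa)\le\kappa H/(1-\kappa)$,

$$\frac\alpha{H+\alpha}\le\kappa^*\le\frac\alpha H.$$

If all the objectives have constant $w$, then $H=w(\ln n+O(1))$, so the losses from weak submodularity and from robustness multiply. If only one has constant $w$ and the rest are submodular, then $H=w+\ln n+O(1)$, and the losses add.

### 5.3 The Need for a Tolerance

Theorem 2 permits a very small tolerance, since $1/\tau$ appears only inside a logarithm. The tolerance cannot, however, be zero.

**Proposition 1.** *For every $\alpha$ and arbitrarily large $K$, there is an instance with two modular objectives, unit costs, and $B=K$ on which Saturate$(1,0)$ with $r=N$ has ratio less than $7/K$.*

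*Proof.* Let $K=2^{J+1}-2$ with $J\ge2$, and let $L>\alpha K$ be an integer. Each objective has one private sensor of value $3/2$ and $2^J-2$ private sensors of value $1$. Selecting all of them shows that $\mathrm{OPT}\ge(K+1)/2$.

There are also shared sensors, worth $3^{-1},3^{-2},\dots,3^{-L}$ and $3^{-L}/2$ to both objectives. Thus $f^1(\mathcal N)=f^2(\mathcal N)=2^J$.

At an integer level $2\le k<2^J$, the greedy rule first selects private sensors until both objectives equal $k-1/2$. Suppose that it has then selected the first $s<L$ shared sensors, and that both objectives fall short by $3^{-s}/2$. A private sensor adds $3^{-s}/2$ to the truncated sum, whereas the next shared sensor adds $2\cdot3^{-s-1}$. The shared sensor is selected, and both objectives now fall short by $3^{-s-1}/2$. The run therefore uses more than $\alpha K$ sensors.

It follows that the levels $2^{J-1},\dots,2$ are all rejected, so any accepted level is below $2$. Since no sensor is worth more than $3/2$, the output has value below $7/2$. ∎

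## 6 An Optimal Method for Worst-Case Robustness

The instance of Theorem 3 works because truncation values progress on a nearly finished task as highly as progress on a neglected one. A large exponent $p$ removes this indifference.

**Theorem 4 (Performance of power saturation).** *Let $0<\varepsilon<1$ and $\lambda=\ln(en/\delta)$, and suppose that $\beta\le\varepsilon^2/\lambda$. Set*

$$p=\frac\lambda\varepsilon,\qquad\tau=\exp\Big(\varepsilon-\frac\alpha{w(1+2\varepsilon)}\Big),\qquad P=\Big\lceil\log_2\frac{wN}\varepsilon\Big\rceil,$$

*where $\varepsilon$ is small enough that $\tau<1$. Saturate$(p,\tau)$ returns a set of cost at most $\alpha B$ that, with probability at least $1-P\delta$, satisfies*

$$\min_if^i(\mathcal S)\ge\big(1-e^{-\alpha/w}-3\varepsilon\big)\mathrm{OPT}.$$

*Proof.* Since $p\beta\le\varepsilon$, the bound in Theorem 1(c) is at most

$$w(1+2\varepsilon)\Big(\ln\frac1\tau+\varepsilon\Big)=\alpha.$$

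With probability at least $1-P\delta$, every tested level up to $\mathrm{OPT}$ is therefore accepted. Lemma 3 then gives the ratio $(1-\tau)(1-\varepsilon)\ge1-\tau-\varepsilon$.

Put $s=\alpha/(w(1+2\varepsilon))$. We have

$$\tau-e^{-s}=\tau(1-e^{-\varepsilon})\le\varepsilon,\qquad e^{-s}-e^{-\alpha/w}\le2\varepsilon se^{-s}\le\varepsilon.$$

Hence $\tau\le e^{-\alpha/w}+2\varepsilon$. ∎

For $\alpha=1$, the leading term cannot be improved. Harshaw et al. [15] show that, for fixed $w\ge1$ and $\varepsilon>0$, no algorithm with polynomially many evaluations attains $1-e^{-1/w}+\varepsilon$. Their result holds already for a single objective with WSC at most $w$ under a cardinality bound.

For unit costs, $B=K\le N$, and $\alpha=1$, Theorem 4 has two useful special cases.

- With $r=N$, the method is deterministic and applies whenever $K\ge n\ln(en)/\varepsilon^2$.
- If $K\ge2n\lambda/\varepsilon^2$, we may take $r=\min\{N,\lceil6N\lambda/(\varepsilon^2K)\rceil\}$. Each run is aborted after at most $K+1$ iterations, so each objective is evaluated $O(PN\lambda/\varepsilon^2)$ times.

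Even for submodular objectives, these improve on the ratio of the nearly linear-time method in [7], and on the budget requirement and evaluation count in [8].

The WSC is often unknown. One may then use $\tau=\varepsilon$ and $p=\ln(en)/\varepsilon$. By Theorem 1(b) and Lemma 3, the ratio is again at least $1-e^{-\alpha/w}-3\varepsilon$ in the limit $\beta\to0$. Only $P$ then depends on $w$, and a crude upper bound suffices to set it.

## 7 Numerical Examples

Table 1 lists roots of (7) when all the objectives have the same constant $w$. The entries are limiting worst-case ratios computed from the formulas, not results of simulations. The last column is the limiting guarantee of Theorem 4, which does not depend on $n$.

**Table 1.** Limiting ratios of saturation, rounded to three digits.

| $\alpha/w$ | $n=1$ | $n=2$ | $n=3$ | $n=6$ | $n=100$ | Power saturation |
|---|---|---|---|---|---|---|
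| $1/2$ | 0.393 | 0.290 | 0.246 | 0.192 | 0.095 | 0.393 |
| $1$ | 0.632 | 0.507 | 0.445 | 0.359 | 0.187 | 0.632 |
| $2$ | 0.865 | 0.778 | 0.721 | 0.624 | 0.360 | 0.865 |

Consider six tasks, as in Section 2, and suppose first that they are submodular. Dividing the budget equally and serving each task greedily guarantees $1-e^{-1/6}\approx0.154$. Saturation guarantees $0.359$, and power saturation guarantees $0.632$. The last figure exceeds the guarantee of ordinary saturation with twice the budget.

If one of the six tasks has WSC $2$, the ratio of ordinary saturation falls to $0.241$. If five of them do, it falls to $0.193$.

## 8 Conclusion

We determined what saturation guarantees for every budget factor, including the unrelaxed case used in practice. Exact saturation has no constant ratio. With a tolerance, the ratio for large budgets is the root of (7). Raising the shortfalls to a power gives the optimal within-budget ratio $1-e^{-1/w}$ in the same limit, and random sampling preserves both guarantees without a martingale assumption.

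The leading terms of these guarantees are tight, but we have not shown that the error terms are. In particular, it remains open whether another way of saturating the objectives can lower the budget requirement of Theorem 4.
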